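# A Dichotomy for Interference Pricing on Robust Classes of Multi-Antenna Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask when distributed interference pricing reaches the global maximum of the sum rate in a multi-antenna network, with Gaussian signaling and interference treated as noise. We give the answer for every *robust* class of networks with at least two antennas per transmitter. A class is robust if it is closed under deleting users, scaling down the interference, and slightly perturbing and coupling its members. If every member has a unique set of optimal prices, then pricing, with a small charge for power and with the interference phased in gradually, comes within $\delta$ per user of the global optimum with high probability. The number of updates is $O(K^{3/2}\log K)$ for $K$ users. It is polynomial in $1/\delta$, in the channel gains, and in the inverse of the margin with which the network lies in the class. If even one member has two sets of optimal prices, then it is NP-hard on that class to approximate the optimum to within some constant per user. As an application, we consider multiple-input-single-output (MISO) networks with sufficiently high signal-to-noise ratios and any fixed limit above two on the interference-to-noise ratio that a transmitter can cause in total. The boundary between the two cases is where the worst-case received interference equals the noise.**

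## I. Introduction

Transmitters that share spectrum without a central controller must shape their signals using limited knowledge of the network. Interference pricing [2] supplies that knowledge compactly. Every receiver reports the marginal loss that interference causes it, and every transmitter weighs its own rate against those losses.

Shi, Berry and Honig [1] proved that, with current prices, such updates never decrease the sum rate. Their argument uses the convexity of rate as a function of interference. They point out that the limit need not be globally optimal. They also leave open how many iterations are needed to reach a target utility, and the extension to multiple-input-multiple-output (MIMO) links.

Sum-rate maximization is NP-hard in general [3], [4], so a global guarantee must be limited to a class of networks. This raises the question of what is lost by using prices. There might be classes on which pricing fails while a centralized algorithm with full channel knowledge succeeds.

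We show that, unless P = NP, there is no such *robust* class with two or more transmit antennas, provided that pricing is started gradually and includes a small charge for power. Robust classes, defined in Section II, include those given by strict upper bounds on each user's total cross gains and strict lower bounds on its direct gain. One property decides the outcome. If optimal prices are unique throughout the class, pricing approaches the global optimum in polynomially many updates. Otherwise, a single network with two sets of optimal prices makes the class NP-hard to approximate. The positive statement assumes neither concavity nor the absence of local maxima. It rests on the convexity used in [1], which turns uniqueness into a quantitative form of stability.

Pricing was extended to MIMO links in [5], [6], and related ascent methods appear in [7], [8]. Their guarantees concern stationary points. Global methods such as [9] have no polynomial bound, and the tractable cases treated or reviewed in [10] come from convex reformulations. Our gradual start is adapted from the incremental-SNR heuristic in [11]. The form of our result is inspired by the dichotomy for finite-valued constraint problems [12] and by the uniqueness threshold in approximate counting [13], [14]. As in [14], hardness is obtained by encoding Max-Cut with two-phase gadgets. The stability property we derive is a global version of tilt stability [15], [16]. We know of no earlier dichotomy of this kind for the sum rate.

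Section II states the dichotomy, and Section III applies it to MISO networks. Section IV considers other update rules, and Section V concludes. The longer proofs are in the appendices.

## II. MIMO Networks

### A. System Model

A network $G$ has $K$ users, each with $N$ transmit and $M$ receive antennas. The channel from transmitter $i$ to receiver $j$ is $H_{ij}\in\mathbb C^{M\times N}$, with $H_{ii}\ne0$. Noise powers and power limits are normalized to one. Given transmit covariances $Q=(Q_1,\dots,Q_K)$, let

$$S_j=H_{jj}Q_jH_{jj}^\dagger,\qquad J_j=I+\sum_{i\ne j}H_{ij}Q_iH_{ij}^\dagger .$$

User $j$ has rate $R_j=\log\det(J_j+S_j)-\log\det J_j$, and the problem is

$$\max_Q\ U(Q)=\sum_{j=1}^K R_j\qquad\text{s.t.}\quad Q_i\succeq0,\ \operatorname{tr}Q_i\le1. \tag{P}$$

The interference price of receiver $j$ is

$$\Pi_j=-\nabla_{J_j}R_j=J_j^{-1}-(J_j+S_j)^{-1}. \tag{1}$$

The rate is concave in $S_j$, and it is convex and non-increasing in $J_j\succ0$ [17]. We say that $G$ has a *tie* if two global maximizers of (P) give different prices at some receiver.

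Let $\|\cdot\|$ be the spectral norm. A *gain bound* for $G$ is a number $L\ge1$ with $\sum_i\|H_{ij}\|^2\le L$ and $\sum_i\|H_{ji}\|^2\le L$ for every $j$. The distance between two networks with the same users is

$$\max_i\sum_j\big(\|H_{ij}-H'_{ij}\|+\|H_{ji}-H'_{ji}\|\big).$$

For $t\in[0,1]$, let $G_t$ be $G$ with every cross channel multiplied by $\sqrt t$, and let $U_t$ be its sum rate.

*Definition:* A nonempty class $\mathcal F$ of networks, with $M$ and $N$ fixed, is *robust* if each member can be assigned a *margin* in $(0,1]$ so that:

- **(C1)** Deleting users from a member $G$, or replacing it by $G_t$, gives a member with no smaller margin.
- **(C2)** Take a disjoint union of finitely many members, repetitions allowed, each with margin at least $\epsilon$. Every network at distance $d<\epsilon$ from this union is a member with margin at least $\epsilon-d$.

For example, let $\mathcal F(\rho,\rho',\sigma)$ consist of the networks with

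$$\sum_{i\ne j}\|H_{ij}\|^2<\rho,\qquad \sum_{i\ne j}\|H_{ji}\|^2<\rho',\qquad \|H_{jj}\|^2>\sigma\qquad\text{for all }j. \tag{2}$$

This class is robust by the triangle inequality. The margin is the smallest slack in the square roots of (2), capped at one. Classes that prescribe the interference graph exactly, such as trees, are not robust.

### B. Incremental Distributed Pricing

The *incremental distributed pricing* (IDP) algorithm has three parameters: a power price $\mu>0$, a number of stages $B$, and a number $n$ of updates per stage.

1) Set $t=0$. Each user maximizes its interference-free rate minus $\mu\operatorname{tr}Q_i$.
2) Increase $t$ by $1/B$.
3) Do the following $n$ times. The receivers announce their current prices in $G_t$. A uniformly random user $i$ then maximizes
$$R_i-\mu\operatorname{tr}Q_i-t\sum_{j\ne i}\operatorname{tr}(\Pi_jH_{ij}Q_iH_{ij}^\dagger) \tag{3}$$
over its feasible covariances, with $R_i$ evaluated in $G_t$.
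4) If $t<1$, return to step 2).

Step 3) is the matrix form of the update in [1], with a charge for power. To emulate $G_t$, a receiver multiplies its measured interference by $t$, so no further channel information is exchanged.

**Theorem 1:** Let $\mathcal F$ be a robust class.

**(a)** Suppose no member of $\mathcal F$ has a tie. Let $G\in\mathcal F$ have $K$ users, gain bound $L$ and margin at least $\epsilon>0$. Let $\delta,\beta\in(0,1)$ and $\theta=\min\{\delta,\epsilon^2\}$. With parameters that depend only on $\mathcal F,K,L,\theta,\beta$, the IDP algorithm attains $U\ge\max U-\delta K$ with probability at least $1-\beta$, using

$$O\!\left(K^{3/2}L^5\theta^{-4}\log\frac{2KL}{\theta\beta}\right)$$

updates. The implied constant depends only on $\mathcal F$.

**(b)** Suppose some member of $\mathcal F$ has a tie, and $N\ge2$. Then there are constants $\delta,\epsilon,L>0$ for which it is NP-hard to approximate $\max U$ within $\delta K$ on members with margin at least $\epsilon$ and gain bound $L$. This holds even if the interference graph has bounded degree and the channel matrices come from a fixed finite set with rational entries.

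Suppose that $N\ge2$ and P $\ne$ NP. It follows that if any algorithm approximates (P) on $\mathcal F$ in time polynomial in $K,L,1/\epsilon$ and $1/\delta$, then IDP does so with polynomially many updates. Note that the hypothesis of (a) concerns the whole class, not only the network being solved.

### C. From Uniqueness to Convergence

Uniqueness by itself says nothing about how far a second local maximum lies below the first. The main step in part (a) is to obtain such a bound from robustness.

Let $e_1,\dots,e_N$ be the standard basis. Let $\mathcal V$ consist of the $T=N(2N-1)$ unit vectors $e_r$ and $(e_r+\omega e_s)/\sqrt2$, with $r<s$ and $\omega^4=1$. For a user $i$, a vector $v\in\mathcal V$, $k=(i,v)$, and tuples $X,Y$ of Hermitian matrices, put

$$\phi_k(X)=v^\dagger X_iv,\qquad \langle X,Y\rangle=\sum_k\phi_k(X)\phi_k(Y),\qquad |X|^2=\langle X,X\rangle .$$

Expanding gives $\sum_{v\in\mathcal V}vv^\dagger=(2N-1)I$ and $|X|^2\ge\sum_i\|X_i\|_F^2$. Write $\mu=(2N-1)\eta$, and define the net utility and its deficit by

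$$f_t(Q)=U_t(Q)-\mu\sum_i\operatorname{tr}Q_i=U_t(Q)-\eta\sum_k\phi_k(Q),\qquad D_t(Q)=\max f_t-f_t(Q).$$

**Lemma 1:** Let $\mathcal F$ be robust and have no ties. There is a constant $\kappa\in(0,1/(2N)]$ with the following property. Let $G\in\mathcal F$ have margin at least $\epsilon$, let $0<\eta\le\kappa\epsilon^2$, and put $a=\eta^2/64$. For every $t\in[0,1]$ and every $Z$ with $|Z|\le\eta/2$, some feasible $\hat Q$ satisfies

$$f_t(Q)+\langle Z,Q\rangle\le f_t(\hat Q)+\langle Z,\hat Q\rangle-a|Q-\hat Q|^2\quad\text{for all feasible }Q. \tag{4}$$

The proof attaches weakly coupled links to $G_t$. Since prices are unique, Brouwer's theorem lets us tune these links to levy any prescribed small marginal costs. Their rates are strictly convex in interference, and this yields the quadratic term in (4). The extra links appear only in the proof.

**Lemma 2:** In the setting of Lemma 1, let $L$ be a gain bound and $D_0=a/L^2$. No update (3) increases $D_t$. If $D_t(Q)\le D_0$, then the expected deficit after one random update is at most $\big(1-D_0/(16K)\big)D_t(Q)$.

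Thus the global maximizer has a basin of attraction of inverse-polynomial size, and IDP can remain in it as $t$ grows. Appendix A proves both lemmas and part (a).

For part (b), a tie acts as a bit. A transmitter with two antennas can steer its leakage toward the cheaper of two receivers, so it gains when their prices differ. Placing such a transmitter between copies of the tied network encodes an edge of a Max-Cut instance. The proof is in Appendix B.

### D. Single-Antenna Networks

Part (a) holds for every $N$. Part (b) extends to single antennas when the class permits nontrivial power control in the following sense.

**Proposition 1:** Theorem 1(b) also holds for $N=M=1$ if $\mathcal F$ has a member with these two properties. Only one transmitter causes interference. With the others at full power, the sum rate as a function of that transmitter's power has a unique maximizer, which lies in $(0,1)$ and at which the second derivative is negative.

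This is also proved in Appendix B.

## III. MISO Networks

Theorem 1 reduces the complexity of a class to the existence of a tie. We use it to locate the boundary for the classes (2), in which $\rho$ bounds the worst-case received interference-to-noise ratio.

**Proposition 2:** Let $M=1$ and $N\ge2$.

**(a)** If $\rho<1$ and $\sigma\ge4(1+\rho')/(1-\rho)$, then $\mathcal F(\rho,\rho',\sigma)$ has no ties, so Theorem 1(a) applies.

**(b)** If $\rho>1$ and $\rho'>2$, then $\mathcal F(\rho,\rho',\sigma)$ has a tie for every $\sigma$, so Theorem 1(b) applies.

For any fixed $\rho'>2$, the threshold at high signal-to-noise ratio is therefore 0 dB, whatever the number $N\ge2$ of antennas.

*Proof:* (a) Fix an optimum and a user $i$, and write $S=S_i$ and $J=J_i$. The gradient of $U$ in $Q_i$ is $H_{ii}^\dagger H_{ii}/(J+S)-A$. Here $0\preceq A\preceq\rho'I$, because prices are at most one. Comparing $Q_i$ with the full-power matched beam, first-order optimality gives

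$$\frac{S}{J+S}\ge\frac{\sigma}{J+S}-\rho' .$$

Since $J\le1+\rho$, it follows that

$$S\ge\frac{4}{1-\rho}-(1+\rho)>\frac{(1+\rho)^2}{1-\rho}. \tag{5}$$

Write the rate as $r(x,y)=\log\big(1+x^2/(1+y^2)\big)$, where $S=x^2$, $J=1+y^2$ and $x,y\ge0$. Direct calculation gives

$$r_{xx}=\frac{2(J-S)}{(J+S)^2},\qquad \det\nabla^2r=\frac{4S\,[S(2-J)-J^2]}{J^2(J+S)^3}.$$

Hence $r$ is strictly concave on the convex set where $x^2>(1+\rho)^2/(1-\rho)$ and $y^2\le\rho$. It is also non-increasing in $y$.

Now take two optima. Factor each as $Q_i=W_iW_i^\dagger$, multiplying $W_i$ on the right by a unitary matrix so that $H_{ii}W_i=(x_i,0,\dots,0)$. The average of the two factorizations is feasible. Its $x_j$ is the average of the original values, and by the triangle inequality its $y_j$ is at most the average. This would strictly improve the sum rate unless both optima had the same $(x_j,y_j)$ for all $j$. They therefore have the same prices.

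(b) Choose $q>1$ and $\zeta>0$ with $q(1+\zeta^2)<\min\{\rho,\rho'/2\}$. Choose an integer $k\ge2$ with $\bar I=(k+1)/(k-1)<q$, and put $m=k+1$. The network has $m$ interferers and two groups, labeled $\pm$, of $k$ victims each. Every direct channel is $\sqrt\Sigma\,e_1^\dagger$, with $\Sigma>\sigma$. The channel from each interferer to each victim in group $\pm$ is $\sqrt{q/m}\,(e_1\pm\zeta e_2)^\dagger$. All other cross channels vanish, so (2) holds.

Let $I_\pm$ be the interference power in group $\pm$. At an optimum the victims use full-power matched beams, so their prices determine $I_\pm$. Applying $e_2\mapsto-e_2$ to the interferers' covariances preserves $U$ and swaps $I_+$ with $I_-$. If there is no tie, then $I_+=I_-=\iota$ at every optimum, and the interferers' mean power along $e_1$ is at most $\iota/q$. By concavity of the logarithm,

$$\max U-(m+2k)\log\Sigma\le\max_{0\le\iota\le\rho}\Big[m\log\Big(\frac1\Sigma+\frac \iota q\Big)+2k\log\Big(\frac1\Sigma+\frac1{1+\iota}\Big)\Big]. \tag{6}$$

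As $\Sigma\to\infty$, the right side tends to $\Phi=m\log(\bar I/q)-2k\log(1+\bar I)$.

On the other hand, let every interferer use the beam $\sqrt{\bar I/q}\,(e_1+ze_2/\zeta)$, which is feasible for small $z$. Then $I_\pm=\bar I(1\pm z)^2$, and

$$(1+I_+)(1+I_-)=(1+\bar I)^2-2\bar I(\bar I-1)z^2+\bar I^2z^4 .$$

Because $\bar I>1$, this is less than $(1+\bar I)^2$ for a fixed small $z\neq0$. The left side of (6) therefore exceeds $\Phi$ by at least a positive amount independent of $\Sigma$. Hence there is a tie for all large $\Sigma$. ∎

## IV. Variations on the Update Rule

The IDP algorithm announces prices after every individual update. Damped simultaneous updates need fewer announcements and no randomness. Define

$$m_Q(X)=\langle\nabla f_t(Q),X-Q\rangle-\frac{L^2}{2}|X-Q|^2 . \tag{7}$$

This is a sum of one concave term per user. Each user can compute its term from the prices and its local measurements.

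**Proposition 3:** Under the hypotheses of Theorem 1(a), replace the random update in step 3) by one in which all users simultaneously maximize their terms of (7) over their feasible covariances. Then $U\ge\max U-\delta K$ is attained deterministically in $O(\sqrt K L^5\theta^{-4})$ rounds of price announcements.

The proof is at the end of Appendix A.

The gradual start, by contrast, cannot be replaced by an arbitrary one. Consider two single-antenna users with direct power gains 2 and 1, where user 1 interferes with user 2 through any power gain $g>4$. For all $t$, we have $\partial U_t/\partial p_2\ge1/(g+2)$. Also, with $x=tg$,

$$U_t(1,1)-U_t(p,1)=\log\Big(1+\frac{2(1-p)}{1+2p}\Big)-\log\Big(1+\frac{x(1-p)}{(1+xp)(2+x)}\Big)\ge\log\frac3{2+p}\ge\frac{1-p}3,$$

because $(1+xp)(2+x)\ge x(1+2p)$.

Take all disjoint unions of these networks $G_t$ and of their individual links. In each union, the loss relative to full power is at least $\sum_i(1-p_i)/(g+2)$. The networks at distance less than a small $\epsilon$ from some such union form a robust class. Their partial derivatives differ from those of the union by $O(\epsilon)$, so full power remains the unique optimum and the class has no ties.

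Nevertheless, $(p_1,p_2)=(0,1)$ is a strict local maximum at $t=1$ and a fixed point of pricing. A union of $k$ copies has at least $2^k$ strict local maxima. Theorem 1(a) thus covers classes with strong interference and exponentially many local maxima.

## V. Conclusions

On robust classes with at least two transmit antennas, uniqueness of the optimal interference prices separates tractable from NP-hard sum-rate maximization. On the tractable side, the update of [1], started gradually and with a small power price, approaches the global optimum in a number of iterations bounded by an explicit polynomial.

We have not optimized the exponents, and the bound is polynomial in the gains rather than in their logarithms. We do not know whether the extra hypothesis in Proposition 1 is needed. Classes defined by geometry or by a fixed interference graph also remain to be classified.

## Appendix A

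*Proof of Lemma 1:* By (C1), $\mathcal F$ contains a single link. Fix one, call it the *probe*, and let $\epsilon_0$ be its margin. Its optimal covariance is the unique waterfilling solution, and the corresponding price is nonzero. Choose a unit vector $u$ with $u^\dagger\Pi u>0$.

Give the probe noise covariance $I+zuu^\dagger$ and any fixed transmit covariance. With $\lambda=u^\dagger(I+S)^{-1}u\in(0,1]$, its rate and its price along $u$ are

$$w(z)=w(0)+\log\frac{1+\lambda z}{1+z},\qquad p(z)=-w'(z)=\frac{1-\lambda}{(1+z)(1+\lambda z)}.$$

For $z,z'\in[0,1]$ we have $w''(z')\ge p(z')/2\ge p(z)/8$. Therefore

$$w(z')\ge w(z)-p(z)(z'-z)+\frac{p(z)}{16}(z'-z)^2. \tag{8}$$

By compactness, there are $p_0,z_0\in(0,1]$ such that $p(z)\ge p_0$ whenever $0\le z\le z_0$ and the probe's covariance is optimal for that $z$.

Put $s_0=z_0(\epsilon\epsilon_0/2T)^2$. For $s\in[0,s_0]^{KT}$, form a network $G(s)$ by adding to $G_t$ one probe for each index $k=(i,v)$. The only new cross channels are $\sqrt{s_k}\,uv^\dagger$, from transmitter $i$ to the receiver of probe $k$. The distance from the disjoint union is at most $T\sqrt{s_0}<\min\{\epsilon,\epsilon_0\}$, so $G(s)\in\mathcal F$.

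Probe $k$ sees $z=s_k\phi_k(Q)\le z_0$. It causes no interference, so at an optimum of $G(s)$ it maximizes its own rate. Its price along $u$ is then a number $p_k(s)\in[p_0,1]$. Since there are no ties, this number does not depend on the optimum chosen. Limits of optima are optima of the limiting network, so $p_k$ is continuous.

Let $c\in[0,p_0s_0]^{KT}$. The continuous map $s\mapsto(c_k/p_k(s))_k$ sends $[0,s_0]^{KT}$ into itself. By Brouwer's theorem, some $s$ satisfies $s_kp_k(s)=c_k$ for all $k$.

Take an optimum of this $G(s)$, and let $\hat Q$ be its restriction to the original users. Replacing $\hat Q$ by any feasible $Q$, with the probes' covariances fixed, cannot increase the sum rate. Applying (8) and $p_ks_k^2=c_k^2/p_k\ge c_k^2$ gives

$$U_t(\hat Q)\ge U_t(Q)-\sum_kc_k\phi_k(Q-\hat Q)+\frac1{16}\sum_kc_k^2\,\phi_k(Q-\hat Q)^2. \tag{9}$$

Choose $\kappa\le1/(2N)$ with $3\kappa/2\le p_0z_0(\epsilon_0/2T)^2$. Take $c_k=\eta-\phi_k(Z)$, which lies in $[\eta/2,3\eta/2]\subset[0,p_0s_0]$. Then (9) implies (4). ∎

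*Smoothness bounds:* Put $\ell=L^2$, and let $\mathcal I_j=\sum_{i\ne j}H_{ij}Q_iH_{ij}^\dagger$, so that $J_j=I+t\mathcal I_j$ in $G_t$. In a direction $X$, the derivatives of $\mathcal I_j$, $J_j$ and $J_j+S_j$ have Frobenius norm at most $x_j=\sum_i\|H_{ij}\|^2\|X_i\|_F$. Cauchy–Schwarz and the gain bound give $\sum_jx_j^2\le\ell|X|^2$.

Since $J_j\succeq I$, each of the two log-determinants in $R_j$ has second derivative in $[-x_j^2,0]$. Hence

$$\sum_j\big|\partial_X^2R_j\big|\le\ell|X|^2. \tag{10}$$

Next, $\partial_tU_t=-\sum_j\operatorname{tr}(\Pi_j\mathcal I_j)$. Both $\Pi_j=J_j^{-1}S_j(J_j+S_j)^{-1}$ and $\mathcal I_j$ have Frobenius norm at most $L$, and $\|\partial_X\Pi_j\|_F\le2x_j$ by (1). Thus

$$|\partial_X\partial_tU_t|\le3L\sum_jx_j\le3\ell\sqrt K\,|X|. \tag{11}$$

*Proof of Lemma 2:* Write $f=f_t$ and $D=D_t(Q)$. The other users' rates are convex in interference. As in [1], the objective (3) is therefore, up to a constant, a lower bound on $f$ as a function of $Q_i$, with the same value and gradient at the current point. By (10), the update increases $f$ by at least the maximum of user $i$'s term in (7), which is nonnegative. The expected increase is thus at least $K^{-1}\max_Xm_Q(X)$, where $X$ ranges over feasible profiles. It remains to prove that

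$$D\le D_0\quad\Longrightarrow\quad\max_Xm_Q(X)\ge D_0D/16. \tag{12}$$

Assume $0<D\le D_0$. Let $Z$ minimize the strongly convex function

$$\Gamma(Z)=\max_X\big[f(X)+\langle Z,X-Q\rangle\big]+\frac{|Z|^2}{4\ell}.$$

We have $f(Q)+|Z|^2/(4\ell)\le\Gamma(Z)\le\Gamma(0)=\max f$. Hence $|Z|^2\le4\ell D\le\eta^2/16$. By Lemma 1, the inner maximizer $\hat Q$ is unique. Danskin's theorem then shows that $\Gamma$ is differentiable at $Z$, and setting its gradient to zero gives $Z=2\ell(Q-\hat Q)$.

Let $Q^*$ maximize $f$, and put $d=|\hat Q-Q|$ and $d_*=|Q^*-Q|$. Comparing $\hat Q$ with $Q$ and with $Q^*$ in the inner maximum yields

$$f(\hat Q)-f(Q)-2\ell d^2\ge\max\{0,\,D-2\ell dd_*\}.$$

By (10), $m_Q(\hat Q)\ge f(\hat Q)-f(Q)-\ell d^2$, so

$$m_Q(\hat Q)\ge\ell d^2+\max\{0,\,D-2\ell dd_*\}.$$

If $2\ell dd_*\le D/2$, the right side is at least $D/2$. Otherwise it is at least $D^2/(16\ell d_*^2)$. Lemma 1 with $Z=0$ gives $d_*^2\le D/a$, so (12) holds in both cases. ∎

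*Proof of Theorem 1(a):* Choose

$$\eta=\kappa\theta,\qquad B=\Big\lceil\frac{5\ell^{3/2}\sqrt K}{a}\Big\rceil,\qquad n=\Big\lceil\frac{16K}{D_0}\log\frac{4B}\beta\Big\rceil .$$

We first bound the effect of step 2). Let $t'=t+1/B$, let $Q'$ maximize $f_{t'}$, and write $D=D_t(Q)$ and $D'=D_{t'}(Q)$. By (11) and Lemma 1,

$$D'\le f_t(Q')-f_t(Q)+\frac{3\ell\sqrt K}{B}|Q'-Q|\le D+\frac{3\ell}{B}\sqrt{\frac{KD'}a}.$$

The last term is at most $D'/2+9\ell^2K/(2aB^2)$. Consequently

$$D'\le2D+\frac{9\ell^2K}{aB^2}\le2D+\frac{D_0}2. \tag{13}$$

The deficit is zero after step 1). If it is at most $D_0/4$ before step 2), then it is at most $D_0$ afterwards, and it stays so throughout the stage. By Lemma 2, its expectation after $n$ updates is at most $D_0\beta/(4B)$. By Markov's inequality, it then exceeds $D_0/4$ with probability at most $\beta/B$.

With probability at least $1-\beta$, all $B$ stages therefore succeed. In that event,

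$$U(Q)\ge f_1(Q)\ge\max U-(2N-1)\eta K-D_0/4\ge\max U-2N\eta K\ge\max U-\delta K .$$

The total number of updates is $Bn$, which has the stated order. ∎

*Proof of Proposition 3:* By (10), $f_t(X)\ge f_t(Q)+m_Q(X)$. By (12), a simultaneous update multiplies any deficit of at most $D_0$ by a factor of at most $1-D_0/16$. So $\lceil(16/D_0)\log4\rceil$ rounds per stage restore a deficit of at most $D_0/4$. The preceding proof now applies with the same $\eta$ and $B$. ∎

## Appendix B

A *port* of a network is a function $y(Q)=v^\dagger Q_iv$, where $i$ is a transmitter and $v$ is a unit vector. Call a network $E$, with sum rate $U_E$, *steerable* if it has ports $y_1,y_2$, an optimum $Q^0$ and a constant $c>0$ satisfying two conditions. First, with $y_r^0=y_r(Q^0)$,

$$U_E(Q)\le U_E(Q^0)-c\sum_{r=1}^2\big(y_r(Q)-y_r^0\big)^2 \tag{14}$$

for all feasible $Q$. Second, $V(\alpha,\alpha')=\max_Q[U_E-\alpha y_1-\alpha'y_2]$ satisfies

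$$V(\alpha,\alpha')+V(\alpha',\alpha)-V(\alpha,\alpha)-V(\alpha',\alpha')\ge c(\alpha-\alpha')^2 \tag{15}$$

for all sufficiently small $\alpha,\alpha'\ge0$. By integration, (15) holds whenever $V$ is smooth near the origin and has a negative mixed derivative there.

**Lemma 3:** A robust class has a steerable member if $N\ge2$, or if it satisfies the hypothesis of Proposition 1.

*Proof:* Let $N\ge2$, and take a single link $H$ in the class. Choose a basis in which $H^\dagger H=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_N)$. The optimum $Q^0$ is diagonal, with entries $1/\nu-1/\sigma_k>0$ on the first $r$ modes and zero on the rest. By (C2), we may slightly decrease any $\sigma_k$ that equals $\nu$, so assume that $\sigma_k<\nu$ for $k>r$.

The gradient at $Q^0$ is $\operatorname{diag}(\nu,\dots,\nu,\sigma_{r+1},\dots,\sigma_N)$. Since $\log\det$ is strongly concave on bounded sets of matrices $\succeq I$, some $c'>0$ satisfies

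$$U_E(Q^0)-U_E(Q)\ge c'\sum_{k>r}Q_{kk}+c'\sum_{k,l\le r}|Q_{kl}-Q^0_{kl}|^2 .$$

Since $|Q_{kl}|^2\le Q_{kk}$, the right side is at least a constant times $\|Q-Q^0\|_F^2$. This gives (14) for any ports.

If $r\ge2$, use the ports $e_1,e_2$. Near the origin, the maximizer in $V$ is diagonal with the same active modes. Its entries are $1/(\nu+\alpha_k)-1/\sigma_k$, where $(\alpha_k)=(\alpha,\alpha',0,\dots)$ and $\nu$ is adjusted to keep the trace equal to one. Thus $V$ is smooth, with $\partial_\alpha V=-Q_{11}$. At the origin $\partial_{\alpha'}\nu=-1/r$, so the mixed derivative of $V$ is $-1/(r\nu^2)<0$.

If $r=1$, use the ports $(e_1\pm e_2)/\sqrt2$. Then

$$\alpha y_1+\alpha'y_2=\tfrac12(\alpha+\alpha')(Q_{11}+Q_{22})+(\alpha-\alpha')\operatorname{Re}Q_{12}.$$

For small $\alpha=\alpha'$, the point $Q^0$ still satisfies the optimality conditions of this concave problem, so $V(\alpha,\alpha)=U_E(Q^0)-\alpha$. The beam $e_1\cos\varphi+e_2\sin\varphi$ loses $O(\varphi^2)$ in rate. Taking $\varphi$ to be a small multiple of $\alpha'-\alpha$ gives

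$$V(\alpha,\alpha')\ge U_E(Q^0)-\tfrac12(\alpha+\alpha')+c''(\alpha-\alpha')^2$$

for some $c''>0$. This implies (15).

Finally, consider the network in Proposition 1. Take two copies, and let $p_1,p_2$ be the powers of their interfering users. Add a weak channel from the transmitter of the second such user to the receiver of the first. By (C2), the result is a member. All other users optimally transmit at full power.

If the coupling is weak enough, the sum rate as a function of $(p_1,p_2)$ has a unique maximizer, which is interior and has a negative definite Hessian $\mathsf H$. This gives (14) with ports $p_1,p_2$. The coupling makes $\mathsf H_{12}<0$. By the implicit function theorem, $V$ is smooth near the origin with Hessian $-\mathsf H^{-1}$ there. Its mixed derivative is $\mathsf H_{12}/\det\mathsf H<0$. ∎

*Proof of Theorem 1(b) and Proposition 1:* We use the following result [18]: for some $\xi>0$, it is NP-hard to approximate the maximum cut of a 3-regular graph on $m$ vertices within additive error $\xi m$.

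*The vertex network.* Let $G\in\mathcal F$ have a tie. Then there are a receiver $j$ and a unit vector $u$ such that $u^\dagger\Pi_ju$ differs between two optima. Let $F(z)$ be the optimal sum rate of $G$ when receiver $j$ has noise covariance $I+zuu^\dagger$.

On $[-1/2,1/2]$, the function $F$ is convex, non-increasing and Lipschitz. Every optimum of $G$ provides a subgradient $-u^\dagger\Pi_ju$ at zero. The one-sided slopes of $F$ at zero are therefore distinct, say $-\pi^+<-\pi^-\le0$. Hence

$$F(z)=\hat F(z)+o(z),\qquad \hat F(z)=F(0)+\max_{\pi\in\{\pi^-,\pi^+\}}(-\pi z). \tag{16}$$

*The edge network.* Let $E\in\mathcal F$ be steerable, with port vectors $v_1,v_2$. For small $\tau>0$, define

$$\tilde V(\pi,\pi')=\max_Q\big[U_E(Q)-U_E(Q^0)-\tau\pi(y_1-y_1^0)-\tau\pi'(y_2-y_2^0)\big].$$

On the four points of $\{\pi^-,\pi^+\}^2$, this function has a unique expansion

$$\tilde V(\pi,\pi')=b_0+b_1\pi+b_2\pi'+\Delta\,\mathbf 1[\pi\ne\pi']. \tag{17}$$

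By (14), all four coefficients are $O(\tau^2)$. By (15), $\Delta\ge c\tau^2(\pi^+-\pi^-)^2/2$.

*The reduction.* Given a 3-regular graph on $m$ vertices, orient its edges arbitrarily. Place a copy of $G$ at each vertex and a copy of $E$ on each edge. Attach port 1 of each edge to its tail and port 2 to its head.

To attach port $r$ to a vertex, add the channel $\sqrt\tau\,uv_r^\dagger$ from the port's transmitter to that vertex's receiver $j$. Also add $(b_r-\tau y_r^0)uu^\dagger$ to that receiver's noise covariance. The total extra noise and interference at vertex $x$ is then $z_xuu^\dagger$, where

$$z_x=\sum_{\text{ports at }x}\big[\tau(y_r-y_r^0)+b_r\big].$$

Whitening the noise restores our normalization without changing any rate, and multiplies the affected channels by $I+O(\tau)$. The resulting network is within distance $O(\sqrt\tau)$ of a disjoint union of members. Here and below, the estimates are uniform in the graph. For small $\tau$, (C2) shows that the network is in $\mathcal F$, with margin and gain bound controlled independently of $m$.

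The vertex copies cause no interference outside themselves. The optimal sum rate is therefore

$$\max\Big[\sum_{\text{edges}}U_E+\sum_xF(z_x)\Big], \tag{18}$$

where the maximum is over the covariances of the edge copies. Replace $F$ by $\hat F$, exchange the two maximizations, and apply (17). The terms in $b_1$ and $b_2$ cancel, and the value becomes exactly

$$mF(0)+\frac{3m}2\big(U_E(Q^0)+b_0\big)+\Delta\cdot\mathrm{maxcut}. \tag{19}$$

*The error.* Consider a maximizer of (18), with either $F$ or $\hat F$. Let $y=(y_1,y_2)$ be the port values of one edge copy. Resetting that copy to $Q^0$ gains at least $c\|y-y^0\|^2$, by (14). It loses at most $O(\tau)\|y-y^0\|$ at the two endpoints. Thus $\|y-y^0\|=O(\tau)$ on every edge, and $z_x=O(\tau^2)$ at every vertex. By (16), the values (18) and (19) differ by at most $m\cdot o(\tau^2)$.

Fix $\tau$ so that this difference is at most $\xi\Delta m/4$. The construction has bounded degree and uses finitely many distinct channel matrices. We can therefore round the nonzero ones to fixed rational matrices, remaining in $\mathcal F$ with margin bounded below, and change the optimum by at most another $\xi\Delta m/4$.

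The number of users $K$ is a constant multiple of $m$. Choose $\delta$ so that $\delta K\le\xi\Delta m/4$. An estimate of the optimum within $\delta K$, together with fixed rational approximations of the constants in (19), then determines the maximum cut within $\xi m$. ∎
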